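# Optimal sample complexity for learning gapped quantum many-body states with a fixed number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ground-state properties of a family of Hamiltonians can be predicted from data taken at $N$ parameter values. For a constant number $m$ of parameters, Che, Gneiting and Nori [arXiv:2304.04353] reached a uniform error $\varepsilon$ with $N$ polynomial in $1/\varepsilon$. We determine the optimal scaling for gapped, analytically parametrized Hamiltonians with exponentially decaying interactions on a $D$-dimensional lattice. For a few-body property, uniformly in the system size,
$$N=\Theta\!\left(\log^{\,m(1+D/2)}\frac1\varepsilon\right).$$
The upper bound follows from a sharp regularity theorem: a spectral gap makes few-body expectation values Gevrey smooth of order $1+D/2$. The lower bound holds for adaptive and nonlinear learners. It comes from false vacua that approach the ground state without crossing it. In one dimension the order $3/2$ is already attained with three-site interactions, and we exhibit a uniformly gapped qubit chain whose ground state is not analytic in the thermodynamic limit.

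## I. Introduction

Computing a ground-state property is hard in general, but predicting it from examples can be easy. Huang *et al.* [1] proved this for gapped lattice Hamiltonians, and their sample bounds were improved in [2–4]. Che, Gneiting and Nori [5] singled out a different regime, with few parameters and a small error required at every parameter value. Using positive good kernels, they obtained a sample complexity polynomial in $1/\varepsilon$.

One example in [5] is an $XY$ chain in which two vacua compete. Whenever the winner changes, the gap closes and the target function has a kink. In this work we ask: *can a competing vacuum that never wins still limit learning, and by how much?*

One might expect that it cannot. A finite gapped system depends analytically on its couplings, and analytic functions are learned from $O(\log^m(1/\varepsilon))$ samples. However, the radius of analyticity may shrink as the system grows. We show that losing vacua raise the exponent from $m$ to $m(1+D/2)$, and that nothing else in a gapped system raises it further.

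The exponent has a simple interpretation. To accuracy $e^{-\ell}$, a local observable sees about $\ell^D$ sites. A false vacuum on these sites can have excitation energy $1+\ell^D(x-y)^2$. A linear term of comparable size is forbidden, because it would close the gap on one side of $y$. The two levels therefore meet at complex $x$, at distance $\ell^{-D/2}$ from the real axis. Resolving such singularities to accuracy $e^{-\ell}$ takes $\ell\cdot\ell^{D/2}$ samples per parameter.

## II. Setting and model

Let $\Gamma\subset\mathbb Z^D$ consist of $n$ sites, each with a finite-dimensional Hilbert space. As in [5], the parameter space is periodic: $x\in\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$. Lattice distances, parameter distances and frequencies $|k|$ are measured in the maximum norm.

Let $H(x)=\sum_{Z\subset\Gamma}h_Z(x)$, where $h_Z$ acts on $Z$ and is Hermitian for real $x$. We call the family *admissible* if it has the following properties.

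(I) *Locality and analytic couplings.* Each $h_Z$ is holomorphic for $|\mathrm{Im}\,x|<\kappa$, with norm at most $J_Z$ there, and
$$\sum_{Z\ni i}J_Z\,e^{\mu\,\mathrm{diam}Z}\le J\qquad\text{for all }i\in\Gamma .$$

(II) *Gap.* For every real $x$, the ground state $\rho(x)$ is unique and the gap is at least $\gamma$.

Families such as $H_0+\sum_a t_aV_a$ on $[-1,1]^m$ are covered by setting $t_a=\cos x_a$. We assume neither translation invariance nor frustration freeness, and we assume no gap for subsystems.

The targets are the marginal $\rho_S(x)$ on a set $S$ of at most $q$ sites, and the properties $f_O(x)=\mathrm{Tr}[O\rho(x)]$, where $O$ is Hermitian, acts on $S$, and has $\|O\|\le1$. The sites of $S$ may be far apart. Throughout,
$$s=1+\frac D2,\qquad 0<\varepsilon\le\frac14 .$$
Positive constants $c,C$ may change from line to line. They depend only on $D,m,q,\kappa,\mu$ and $J/\gamma$, and never on $n$.

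## III. Kernels with negative weights

A kernel predictor has the form
$$\sigma_N(x)=\sum_{i=1}^N w_i(x)\,\rho_S(x_i).\tag{1}$$
In [5] the weights are nonnegative, which keeps the prediction positive. This limits the rate, by Korovkin's classical saturation argument [6]. Put
$$u(x)=\sum_{a=1}^m(1-\cos x_a).\tag{2}$$
Take $m$ independent qubits, with qubit $a$ pointing at angle $x_a$ on a great circle. If nonnegative weights predict each qubit to trace-norm error $\varepsilon$, then $\sum_iw_i(x)u(x-x_i)\le2m\varepsilon$ and $\sum_iw_i(x)\ge1-\varepsilon$. Every $x$ is then within $C\sqrt\varepsilon$ of a sample, so $N\ge c\,\varepsilon^{-m/2}$.

We therefore allow negative weights and restore positivity afterwards. The weights come from the norming-set method of [7].

**Lemma 1.** *Suppose every point of $\mathbb T^m$ is within $1/(2m\Lambda)$ of some $x_i$. Then there are real weights with $\sum_i|w_i(x)|\le2$ such that $\sum_iw_i(x)p(x_i)=p(x)$ for every trigonometric polynomial $p$ with frequencies $|k|\le\Lambda$.*

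*Proof.* Bernstein's inequality $\|\partial_ap\|_\infty\le\Lambda\|p\|_\infty$ gives $\|p\|_\infty\le2\max_i|p(x_i)|$. On real $p$, the functional $(p(x_i))_i\mapsto p(x)$ thus has norm at most 2. Extend it to $\mathbb R^N$ by the Hahn–Banach theorem. ∎

For each $x$, the weights are found by a linear program that does not involve the Hamiltonian.

## IV. Results

Our first theorem states how much smoothness a gap provides.

**Theorem 1 (Regularity of gapped ground states).** *For every admissible family, the Fourier coefficients of $f_O$ satisfy*
$$|\hat f_O(k)|\le C\exp\!\big(-c\,|k|^{1/s}\big),\qquad k\in\mathbb Z^m.\tag{3}$$

Equivalently, the derivatives of order $p$ are bounded by $C^{p+1}(p!)^{s}$. This is Gevrey regularity of order $s$, uniformly in the volume.

**Theorem 2 (Learning with polylogarithmically many samples).**

**Given:** *An unknown admissible family, and Hermitian estimates of $\rho_S(x_1),\dots,\rho_S(x_N)$ with trace-norm errors at most $\varepsilon/8$.*

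**Goal:** *Output density matrices $\sigma_S(x)$ with $\sup_x\|\sigma_S(x)-\rho_S(x)\|_1\le\varepsilon$.*

**Result (Sample complexity):** *It suffices to sample a grid of size*
$$N_\varepsilon=O\!\left(\log^{ms}\frac1\varepsilon\right).\tag{4}$$
*With probability at least $1-\delta$, it also suffices to take $O(N_\varepsilon\log(N_\varepsilon/\delta))$ independent uniform points. The same points work for all admissible families and all $S$. The same bounds hold for predicting a single $f_O$ from its own values.*

As in [5], $N$ counts parameter values. For qubits, classical shadows [8] supply all the required marginals from $O(\varepsilon^{-2}\log(nN/\delta))$ copies per value. The proof also shows that the entire density matrix can be predicted in trace norm from its values at $O([\sqrt n\log(n/\varepsilon)]^m)$ points.

**Theorem 3 (Optimality).** *Let $J/\gamma$ exceed a constant depending on $m,\kappa,\mu$, and let $\varepsilon$ be sufficiently small. There are a system of $O(\log^D(1/\varepsilon))$ qutrits and a single-site observable $O$ for which the following holds.*

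**Given:** *An unknown admissible family on this system, sampled at $N$ adaptively chosen points.*

**Goal:** *Predict $f_O$ with uniform error at most $\varepsilon$, for every such family.*

**Result (Sample complexity):**

*(a) A deterministic learner that receives the exact values $f_O(x_i)$ needs $N\ge c\log^{ms}(1/\varepsilon)$.*

*(b) A randomized learner that extracts $B$ bits from each sample, by any means, and succeeds with probability at least $1/2$ needs $NB\ge c\log^{ms+1}(1/\varepsilon)$.*

A few-qutrit marginal, known to precision $\mathrm{poly}(\varepsilon)$, has $B=O(\log(1/\varepsilon))$. Both parts therefore match (4). It follows that $s$ cannot be lowered in Theorem 1, for any $D$.

Theorems 1 and 2 are proved in Appendix A, and Theorem 3 in Appendix B.

## V. Comparison with existing results

For constant $m$, the guarantee of [5] for local properties is $\mathrm{poly}(\varepsilon^{-1},\log(n/\delta))$. Wanner *et al.* [4] obtain $\mathrm{poly}(\varepsilon^{-1})$, independently of $n$, for the mean-square error of gapped families. Theorem 2 is exponentially better in $\varepsilon$. Its hypotheses are stronger than the continuity assumed in [5]. They consist of the gap assumption of [1, 2, 4] together with analytic couplings, which include linear ones.

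Volume-independent analyticity is known in perturbative regimes [9, 10]. For general gapped families, the closest work is that of Harley and Christandl [11, Theorem 3.13]. They use the spectral flow to approximate ground-state properties by analytic functions, and apply this to extrapolation in analogue simulation. We adopt their viewpoint of approximate analyticity, which already points to some polylogarithmic bound.

Our contribution is the exact exponent. Estimating a perturbation on $\ell^D$ sites by its operator norm gives discs of radius $\ell^{-D}$, and hence $1+D$ in place of $s$. We obtain radius $\ell^{-D/2}$ and prove that the resulting exponent is optimal. To our knowledge, both statements are new.

The lower bounds are inspired by the droplet singularity at a first-order transition [12, 13]. Our hard families are built to graze such a transition while remaining gapped. They give no lower bound under the stronger assumption that the gap survives every small perturbation.

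## VI. Demonstration with a qubit chain

The families in Theorem 3 contain one exponentially weak many-body term, as (I) permits. In one dimension this term can be replaced by a moving domain wall.

On a chain of $n$ qubits, let $\nu_j=|1\rangle\langle1|_j$, let $X_j$ be the bit flip, and set $\nu_{n+1}=0$. The operator $\mathcal W=\sum_j\nu_j(1-\nu_{j+1})$ counts runs of ones. With $u$ as in (2), define
$$H(x)=3\mathcal W-\sum_{j=2}^n\nu_{j-1}X_j(1-\nu_{j+1})+u(x)\sum_{j=1}^n\nu_j+\eta X_1(1-\nu_2).\tag{5}$$
A run of ones is a bubble of false vacuum. The last term creates such a bubble, and the second moves its right end.

**Theorem 4 (Three-site interactions).** *For $0<\eta\le1/4$, the chain (5) has a unique ground state and gap at least $1/2$, for all $n$ and $x$.*

*(a) For each $n$ there is an $\eta$ such that $|\hat f_{\nu_1}(k)|\ge e^{-Cn}$ for all $|k|\le n^{3/2}$. Consequently, for small $\varepsilon$, a predictor $\sum_iw_i(x)f_{\nu_1}(x_i)$ with uniform error $\varepsilon$ on all chains (5) and their translates $H(x+y)$ needs $N\ge c\log^{3m/2}(1/\varepsilon)$.*

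*(b) For $m=1$ and $\eta=1/4$, the marginal on the first two qubits converges as $n\to\infty$, and its limit is not analytic at $x=0$.*

The proof is in Appendix B.

## VII. Conclusion

For gapped families with a fixed number of parameters, the optimal size-independent sample complexity is $\Theta(\log^{m(1+D/2)}(1/\varepsilon))$. The excess over the analytic rate is caused by competing vacua, even though none of them becomes the ground state.

Two questions remain for interactions of strictly finite range. In $D\ge2$, our results place the optimal Gevrey order only between $3/2$ and $1+D/2$. In $D=1$ the order is exactly $3/2$, but our sample lower bound for finite-range chains covers only predictors that are linear in the labels.

## Appendix A: Proofs of Theorems 1 and 2

### 1. Setting and summary of main ideas

Rescale so that $\gamma=1$. Fix any base point in $\mathbb T^m$ and any coordinate direction, and let $\theta$ be the displacement in that direction. Write $H(\theta)$, $E(\theta)$ and $f(\theta)$ for the Hamiltonian, its ground energy and the target $f_O$.

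**Proposition 1.** *For every integer $\ell\ge1$ there is a holomorphic function $F$ on $|z|\le\varrho=c\,\ell^{-D/2}$ such that $|F|\le5$ and*
$$|f(\theta)-F(\theta)|\le Ce^{-c\ell}\qquad\text{for real }|\theta|\le\varrho .$$

*Summary of proof ideas.* Truncating the Hamiltonian could close the gap, so we do not truncate it. We instead apply a unitary far from $S$ that undoes the motion of the ground state there. The Hamiltonians at $\theta=\pm c\,\ell^{-D/2}$ then share a low-energy state. Both are nonnegative, so their difference is bounded by their sum as a quadratic form, however large its norm. Interpolating between them gives a gapped analytic family, which we make agree with $H$ near $S$.

We use three standard facts [14–16]. Call an operator *localized at $i$* if its norm is at most $C$ and, for all $p$ and all $R\ge1$, it is within $C_pR^{-p}$ of an operator on the ball of radius $R$ about $i$.

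**(F1) Lieb–Robinson bound.** There is a constant $v$ such that, for any sum $H'$ of some of the terms $h_Z(\theta)$ and any operator $Y$ on a set $Z'$,
$$\|[e^{itH'}Oe^{-itH'},Y]\|\le C\|Y\|\,e^{-c(\mathrm{dist}(S,Z')-v|t|)} .$$

**(F2) Spectral flow.** The ground vector can be chosen to satisfy $\psi'(\theta)=i\sum_Z\Phi_Z(\theta)\psi(\theta)$. Here $\Phi_Z$ is Hermitian, continuous in $\theta$ and supported on $Z$. For all $p$, $i$ and $\theta$,
$$\sum_{Z\ni i}\|\Phi_Z(\theta)\|(1+\mathrm{diam}Z)^p\le C_p .$$

**(F3) Quasi-locality.** For $|\theta|\le1$, the evolution generated by any subfamily of the $\Phi_Z$ maps operators localized at $i$ to operators localized at $i$, with uniform constants.

Let $A'$ and $A$ be the sets of sites within distance $\ell$ and $2\ell$ of $S$, respectively. Then $|A|\le C\ell^D$. Write $H_A=\sum_{Z\subset A}h_Z$, and define $H_{A'}$ likewise.

### 2. Bounding the energy of a fixed trial state

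Define a unitary $W(\theta)$, supported outside $A$, by
$$W'=i\sum_{Z\cap A=\emptyset}\Phi_Z\,W,\qquad W(0)=1 .$$
Put
$$\phi(\theta)=W^\dagger\psi(\theta),\qquad \tilde H(\theta)=W^\dagger\big(H(\theta)-E(\theta)\big)W .$$
Since $W$ commutes with $O$,
$$f(\theta)=\langle\phi(\theta)|O|\phi(\theta)\rangle,\qquad \tilde H(\theta)\ge1-|\phi(\theta)\rangle\langle\phi(\theta)| .\tag{A1}$$

The next lemma is a double-commutator estimate of the kind familiar from Lieb–Schultz–Mattis arguments.

**Lemma 2.** *For $|\theta|\le1$, we have $\langle\phi(0)|\tilde H(\theta)|\phi(0)\rangle\le C|A|\theta^2$.*

*Proof.* We have $\phi'=iG\phi$, where $G=W^\dagger\big(\sum_{Z\cap A\ne\emptyset}\Phi_Z\big)W$. Assign each such $Z$ to one site of $Z\cap A$. By (F2) and (F3), $G=\sum_{j\in A}G_j$ with $G_j$ localized at $j$. In the same way, $L=\tilde H(\theta)$ is a scalar plus $\sum_{i\in\Gamma}L_i$, with $L_i$ localized at $i$.

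Let $d=\max\{\mathrm{dist}(i,j),\mathrm{dist}(j,j')\}$. For $d\ge8$, the double commutator $[[L_i,G_j(t)],G_{j'}(t')]$ vanishes if each factor is replaced by its approximation of radius $d/8$. Its norm is therefore at most $C(1+d)^{-2D-2}$. Summing over $i,j'$ and over $j\in A$ gives
$$\|[[L,G(t)],G(t')]\|\le C|A|\qquad(|t|,|t'|\le1).$$

Let $e(t)=\langle\phi(t)|L|\phi(t)\rangle$, so that $e'(t)=\langle\phi(t)|i[L,G(t)]|\phi(t)\rangle$. Since $L\phi(\theta)=0$, we have $e(\theta)=0$, and $[L,G(t)]$ has zero expectation in $\phi(\theta)$. Hence
$$e'(t)=-\int_\theta^t\langle\phi(t')|[[L,G(t)],G(t')]|\phi(t')\rangle\,dt' .$$
Integrating from $\theta$ to $0$ proves the claim. ∎

### 3. Bounding the radius of analyticity

Let $r=c_0\ell^{-D/2}\le\min(1,\kappa/2)$, with $c_0$ fixed below. Put $p_\pm(z)=\frac12(1\pm z/r)$ and $H_{\rm out}(\theta)=\tilde H(\theta)-H_A(\theta)$. For complex $|z|\le r$, define
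$$H^\sharp(z)=H_A(z)+p_+(z)H_{\rm out}(r)+p_-(z)H_{\rm out}(-r).\tag{A2}$$
Equivalently,
$$H^\sharp(z)=p_+\tilde H(r)+p_-\tilde H(-r)+Q(z),\qquad Q(z)=H_A(z)-p_+H_A(r)-p_-H_A(-r).$$
The affine part of $H_A$ cancels in $Q$, so Cauchy's estimate gives $\|Q(z)\|\le C|A|r^2$. By this bound and Lemma 2, we can fix $c_0$ so that, for $|z|\le r$ and real $|\theta|\le r$,
$$\|Q(z)\|\le0.01,\qquad\langle\phi(0)|\tilde H(\theta)|\phi(0)\rangle\le0.01 .$$

*Real parameters.* By (A1), $|\langle\phi(0)|\phi(\theta)\rangle|^2\ge0.99$. By (A1) again, $\tilde H(\theta)$ has expectation at least $0.99$ in every unit vector orthogonal to $\phi(0)$.

For real $|\theta|\le r$, the weights $p_\pm(\theta)$ are nonnegative and sum to one. The min–max principle then shows that $H^\sharp(\theta)$ has one eigenvalue in $[-0.01,0.02]$ and that all others are at least $0.98$. Since $\phi(0)$ has energy at most $0.02$, the ground vector $\phi^\sharp(\theta)$ satisfies $|\langle\phi(0)|\phi^\sharp(\theta)\rangle|^2\ge0.96$. Therefore
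$$|\langle\phi(\theta)|\phi^\sharp(\theta)\rangle|\ge\tfrac12 .\tag{A3}$$

*Complex parameters.* We use Kato's method for form-bounded perturbations [17]. Put
$$\bar H=\tfrac12\big(\tilde H(r)+\tilde H(-r)\big),\qquad V=\tfrac12\big(\tilde H(r)-\tilde H(-r)\big),\qquad \Theta=(1+\bar H)^{1/2}.$$
Because $\bar H\pm V=\tilde H(\pm r)\ge0$, we have $\|\Theta^{-1}V\Theta^{-1}\|\le1$. Now write
$$H^\sharp(z)-\zeta=\Theta\left[\frac{\bar H-\zeta}{1+\bar H}+\Theta^{-1}\Big(\frac zrV+Q(z)\Big)\Theta^{-1}\right]\Theta .$$

Take $|\zeta|=1/2$ and $|z|\le\varrho:=r/20$. The spectrum of $\bar H$ lies in $[0,0.01]\cup[0.99,\infty)$, so the first term in the bracket has all singular values at least $1/5$. The second term has norm at most $1/10$. Thus $\|(H^\sharp(z)-\zeta)^{-1}\|\le10$.

The Riesz projection
$$P(z)=\frac1{2\pi i}\oint_{|\zeta|=1/2}(\zeta-H^\sharp(z))^{-1}\,d\zeta$$
is therefore holomorphic, with norm at most 5. For real $z$ it projects onto $\phi^\sharp(z)$, so by continuity it has rank one throughout. Hence $F(z)=\mathrm{Tr}[OP(z)]$ is holomorphic and $|F|\le5$.

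### 4. Bounding the approximation error

Fix a real $|\theta|\le\varrho$, and let $L$ be either $\tilde H(\theta)$ or $H^\sharp(\theta)$. We first show that both generate nearly the same evolution of $O$.

Let $O(t)=e^{itH_{A'}(\theta)}Oe^{-itH_{A'}(\theta)}$, which is supported in $A'$. Up to a scalar, $L-H_{A'}(\theta)$ has one term for each $Z\not\subset A'$. This term is $h_Z(\theta)$ if $Z\subset A$. Otherwise it is a convex combination of operators $W^\dagger h_ZW$ at real parameter values. In both cases its norm is at most $J_Z$. We divide the terms into three groups.

- If $Z\cap A'=\emptyset$, the term commutes with $O(t)$, because $W$ acts outside $A$.
- The terms with $Z\cap A'\neq\emptyset$ and $\mathrm{diam}Z\ge\ell/2$ have total norm at most $|A'|Je^{-\mu\ell/2}$.
- Each remaining $Z$ lies in $A$, at distance at least $\ell/2$ from $S$. These terms have total norm at most $|A'|J$, and (F1) applies to them.

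Duhamel's formula now gives
$$\|e^{itL}Oe^{-itL}-O(t)\|\le Ce^{-c\ell}\qquad\text{for }|t|\le\ell/(4v).\tag{A4}$$

Following the Gaussian filtering method of [14], let $\bar O_L$ be the average of $e^{itL}Oe^{-itL}$ over a centered Gaussian $t$ of variance $\ell$. By (A4) and the Gaussian tail bound, $\|\bar O_{\tilde H}-\bar O_{H^\sharp}\|\le Ce^{-c\ell}$.

Let $\phi_L$ and $E_L$ be the ground vector and ground energy of $L$. Then $\bar O_L\phi_L=e^{-\ell(L-E_L)^2/2}O\phi_L$. Both gaps exceed $1/2$, so
$$\|\bar O_{\tilde H}\phi-f(\theta)\phi\|\le e^{-\ell/8},\qquad\|\bar O_{H^\sharp}\phi^\sharp-F(\theta)\phi^\sharp\|\le e^{-\ell/8}.$$
Taking the matrix element of $\bar O_{\tilde H}-\bar O_{H^\sharp}$ between $\phi$ and $\phi^\sharp$ yields
$$|f(\theta)-F(\theta)|\,|\langle\phi|\phi^\sharp\rangle|\le Ce^{-c\ell}.$$
Together with (A3), this proves Proposition 1. ∎

### 5. Bounding the Fourier coefficients and the prediction error

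*Proof of Theorem 1.* For $k\ne0$, choose a coordinate $a$ with $|k_a|=|k|$. Let $\nabla$ be the forward difference with step $h=\pi/|k|$ in that coordinate. It multiplies $\hat f_O(k)$ by $-2$, so $|\hat f_O(k)|\le2^{-\ell}\|\nabla^\ell f_O\|_\infty$.

Suppose $\ell h\le\varrho/2$. At any base point, Proposition 1 and Cauchy's estimate give
$$|\nabla^\ell(f-F)(0)|\le2^\ell Ce^{-c\ell},\qquad|\nabla^\ell F(0)|\le5\,\ell!\,(2h/\varrho)^\ell\le5 .$$
Hence $|\hat f_O(k)|\le Ce^{-c\ell}$. The condition $\ell h\le\varrho/2$ reads $|k|\ge C\ell^{s}$, so we may take $\ell=\lfloor c|k|^{1/s}\rfloor$. For bounded $|k|$, (3) is trivial. ∎

*Proof of Theorem 2.* By (3), there is a $\Lambda=O(\log^s(1/\varepsilon))$ such that every $f_O$ is uniformly within $\varepsilon/12$ of its Fourier sum over $|k|\le\Lambda$.

Divide $\mathbb T^m$ into $N_\varepsilon=O(\Lambda^m)$ equal cubes of side at most $1/(2m\Lambda)$. Lemma 1 applies if each cube contains a sample. For $N$ random samples, this fails with probability at most $N_\varepsilon e^{-N/N_\varepsilon}$.

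Insert the weights of Lemma 1 and the estimated marginals into (1). For every $O$, the error is at most $3\cdot\varepsilon/12+2\cdot\varepsilon/8=\varepsilon/2$. By duality, the trace-norm error is at most $\varepsilon/2$. Passing to a nearest density matrix at most doubles it. ∎

For the entire state, take $A=\Gamma$ and $r=c_0/\sqrt n$ in subsections 2 and 3. Then $W=1$, and $H^\sharp-H$ is a scalar. So $\rho$ itself extends holomorphically, in each coordinate, to a strip of width $c/\sqrt n$, with trace norm at most 5. This gives $\|\hat\rho(k)\|_1\le5e^{-c|k|/\sqrt n}$, and the preceding argument applies with $\Lambda=O(\sqrt n\log(n/\varepsilon))$.

## Appendix B: Proofs of Theorems 3 and 4

### 1. Setting and two elementary estimates

All our examples have the form $H_0(x)+\eta T$ with $0<\eta\le1/4$. The product state $\Omega=|0\cdots0\rangle$ satisfies $H_0\Omega=O\Omega=0$, and $H_0\ge1$ on $\Omega^\perp$. The operator $T$ is Hermitian, with $\|T\|\le1$ and $\chi=T\Omega\perp\Omega$.

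The ground state is then unique, its energy satisfies $|E|\le\eta$, and the gap is at least $1/2$. Let $\Pi$ project onto $\Omega^\perp$. The ground vector is proportional to
$$\Omega-\eta(H_0+\eta\Pi T\Pi-E)^{-1}\chi=\Omega-\eta H_0^{-1}\chi+O(\eta^2),$$
with inverses taken on $\Omega^\perp$. Therefore
$$f_O(x)=\eta^2\langle H_0^{-1}\chi|O|H_0^{-1}\chi\rangle+O(\eta^3),\tag{B1}$$
where the error constant is absolute.

Next, $e^{-t(1-\cos\theta)}$ is the characteristic function of the difference of two independent Poisson variables of mean $t/2$. Thus $e^{-tu}$ has nonnegative Fourier coefficients for all $t\ge0$. Stirling's formula gives the usual random-walk lower bound
$$\widehat{e^{-tu}}(k)\ge c\,t^{-m/2}e^{-C|k|^2/t}\qquad\text{for }t\ge\max(1,|k|).\tag{B2}$$

### 2. Constructing many false vacua

We need a single local Hamiltonian that has, for every $y\in\mathbb T^m$, a false vacuum whose energy is lowest near $x=y$.

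Let $\alpha$ be the golden ratio. There is an absolute constant $C_0$ such that, for all $\theta$ and all finite intervals $I\subset\mathbb Z$,
$$\Big|\sum_{j\in I}\Big(|\cos(\theta-\pi\alpha j)|-\frac2\pi\Big)\Big|\le C_0 .\tag{B3}$$
Indeed, the Fourier coefficient of $|\cos\theta|$ at frequency $2p$ is $O(p^{-2})$. Summing geometric series bounds the left side by $C\sum_{p\ge1}p^{-2}/\mathrm{dist}(p\alpha,\mathbb Z)$. The points $p\alpha$ with $0\le p\le P$ are $c/P$-separated modulo 1. Hence $\sum_{p=1}^P1/\mathrm{dist}(p\alpha,\mathbb Z)=O(P\log 2P)$, and the series converges.

Let $\ell$ be large, and put
$$b=\Big\lfloor\frac{\ell^D-1}{3m}\Big\rfloor,\qquad R=\frac{2b}\pi,\qquad C_1=C_0+2,\qquad\Delta=1+m(C_0+2C_1).$$
Let $\Gamma$ be a self-avoiding lattice path with sites $0,1,\dots,3mb$ inside a cube of side $\ell$. Each site carries a qutrit with $S^z_i\in\{0,\pm1\}$. Put $\nu_i=(S^z_i)^2$, and let $\mathcal W$ count the runs of nonzero sites along the path, as in Sec. VI.

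Site 0 is a probe, and $O=S_0^z$. The other sites form $3m$ consecutive segments of length $b$, three for each parameter. Write $a(i)$ for the parameter of site $i$, and $\mathbf n(\theta)=(\cos\theta,\sin\theta)$. The $j$th site of a segment, $1\le j\le b$, receives a planar vector $\mathbf e_i$ and an offset $\omega_i$:

| Segment | $\mathbf e_i$ | $\omega_i$ |
|---|---|---|
| first | $\mathbf n(\pi\alpha j)$ | $2/\pi$ |
| second | $(C_12^{-j},0)$ | $0$ |
| third | $(0,C_12^{-j})$ | $0$ |

Define the diagonal nearest-neighbor Hamiltonian
$$H_0(x)=\Delta\mathcal W+\sum_{i\ge1}\Big(\omega_i\nu_i-S_i^z\,\mathbf e_i\cdot\mathbf n(x_{a(i)})\Big).$$

**Lemma 3.** *We have $H_0(x)\ge\mathcal W$. Moreover, for each $y\in\mathbb T^m$ there is a configuration $\xi^y\in\{\pm1\}^{3mb}$ such that both states $|\pm1,\xi^y\rangle$ have energy*
$$\Delta+R\,u(x-y)+O(2^{-b}),\tag{B4}$$
*uniformly in $x$.*

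*Proof.* A run meets each segment in an interval. By (B3), its energy is at least $\Delta-m(C_0+2C_1)=1$. This proves the first claim.

For the second, consider the convex set $\{\sum_{j=1}^bt_j\mathbf n(\pi\alpha j):|t_j|\le1\}$. By (B3), its support function is at least $R-C_0$ in every direction. It therefore contains $(R-C_0)\mathbf n(y_a)$.

The representations of this point form a polytope, cut out of $[-1,1]^b$ by two equations. At a vertex, at most two of the $t_j$ differ from $\pm1$. Rounding those two gives a signed sum within $C_1$ of $R\,\mathbf n(y_a)$.

Signs on the second and third segments then correct the two coordinates to within $C_12^{-b}$ each. For the resulting configuration,
$$\sum_{a(i)=a}\xi^y_i\,\mathbf e_i=R\,\mathbf n(y_a)+O(2^{-b})\qquad\text{for each }a.\tag{B5}$$
There is one run, and $\sum_i\omega_i=mR$. This gives (B4). ∎

### 3. Bounding the number of samples from below

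*Proof of Theorem 3.* Let $\tau=\beta\ell$, with a small constant $\beta>0$ fixed below, and let $M=\lfloor\tau\sqrt R\rfloor=\Theta(\ell^s)$. Let $\mathcal Y\subset\mathbb T^m$ be the uniform grid with $M^m$ points. For large $\ell$, (B5) shows that the configurations $\xi^y$, $y\in\mathcal Y$, are distinct.

For $\lambda\in\mathbb R^{\mathcal Y}$ with $\|\lambda\|_1\le1$, put
$$\chi_\lambda=\sum_{y}\sqrt{|\lambda_y|}\;|\mathrm{sgn}\,\lambda_y,\xi^y\rangle,\qquad H_\lambda=H_0+\eta\big(|\chi_\lambda\rangle\langle\Omega|+|\Omega\rangle\langle\chi_\lambda|\big),$$
where $\eta=e^{-\mu\ell}$. Since $\mathrm{diam}\,\Gamma\le\ell$, this family is admissible with $\gamma=1/2$ and with $J$ depending only on $m,\kappa,\mu$. Other values of $\gamma$ follow by rescaling.

Let $f_\lambda$ be its target function. It depends continuously on $\lambda$. Exchanging $|+1\rangle$ and $|-1\rangle$ at the probe shows that $f_{-\lambda}=-f_\lambda$.

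Put $g=(\Delta+Ru)^{-2}$ and $G_\lambda(x)=\sum_y\lambda_y\,g(x-y)$. By (B1) and (B4),
$$\|\eta^{-2}f_\lambda-G_\lambda\|_\infty\le C(\eta+2^{-b})\le e^{-c_2\ell},\tag{B6}$$
where $c_2$ does not depend on $\beta$.

Write $g=\int_0^\infty te^{-\Delta t}e^{-Rtu}\,dt$, keep only $t\in[\tau,2\tau]$, and apply (B2). For large $\ell$ this gives $\hat g(k)\ge e^{-C_2\tau}$ for all $|k|\le M$, where $C_2$ does not depend on $\beta$.

We have $\hat G_\lambda(k)=\hat g(k)\sum_y\lambda_ye^{-ik\cdot y}$. The last sum has mean square modulus $\|\lambda\|_2^2$ over $k\in\{0,\dots,M-1\}^m$. Hence
$$\|G_\lambda\|_\infty\ge e^{-C_2\tau}\|\lambda\|_2\qquad\text{for all }\lambda\in\mathbb R^{\mathcal Y}.$$

Fix $\beta=c_2/(C_2+2)$. Combining the last bound with (B6), we find for large $\ell$ that
$$\|\lambda-\lambda'\|_2\ge e^{-\tau}\ \Longrightarrow\ \|f_\lambda-f_{\lambda'}\|_\infty\ge\eta^2e^{-C_2\tau}(e^{-\tau}-2e^{-2\tau})\ge e^{-C\ell}.\tag{B7}$$
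Choose $\ell=\lfloor c\log(1/\varepsilon)\rfloor$ so that the right side exceeds $2\varepsilon$. We finish with the standard antipodal and packing arguments of approximation theory [18].

(a) Run the learner with every answer equal to zero, and let $x_1,\dots,x_N$ be its queries. The map $\lambda\mapsto(f_\lambda(x_i))_{i\le N}$ is odd and continuous on the sphere $\|\lambda\|_1=1$. If $N<M^m$, the Borsuk–Ulam theorem provides a zero $\lambda$. The learner then gives the same output for $H_\lambda$ and $H_{-\lambda}$. Since $\|2\lambda\|_2\ge2M^{-m/2}\ge e^{-\tau}$, it fails on one of them by (B7). Hence $N\ge M^m\ge c\,\ell^{ms}$.

(b) Draw $\lambda$ uniformly from the vectors with entries in $e^{-\tau}\mathbb Z\cap[0,M^{-m}]$. For large $\ell$ there are at least $e^{\tau M^m/2}$ such vectors. For each value of its internal randomness, the learner has at most $2^{NB}$ possible outputs. By (B7), each output is correct for at most one $\lambda$. Success probability $1/2$ therefore requires $2^{NB}\ge\frac12e^{\tau M^m/2}$, so $NB\ge c\,\ell^{ms+1}$. ∎

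### 4. The qubit chain

*Proof of Theorem 4.* Write (5) as $H_0+\eta T$ with $T=X_1(1-\nu_2)$, and take $O=\nu_1$. The hopping term conserves $\mathcal W$ and connects each configuration to at most $2\mathcal W$ others. Its norm in each sector is thus at most $2\mathcal W$. Hence $H_0\ge\mathcal W$, and subsection 1 applies and gives the gap.

Let $|j\rangle$ denote $j$ ones followed by zeros, so that $\Omega=|0\rangle$ and $\chi=|1\rangle$. On the invariant span of $|1\rangle,\dots,|n\rangle$, we have $H_0=\mathsf D-\mathsf A$, where $\mathsf D=\mathrm{diag}(3+ju)$ and $\mathsf A$ is the adjacency matrix of a path.

(a) By (B1), $f_O=\eta^2g+O(\eta^3)$, where now
$$g=\sum_{j=1}^n\langle j|(\mathsf D-\mathsf A)^{-1}|1\rangle^2 .$$
Expand in powers of $\mathsf A$. The series converges uniformly because $\|\mathsf D^{-1}\mathsf A\|\le2/3$. Every term is a product of factors
$$(3+ju)^{-1}=\int_0^\infty e^{-3t}e^{-jtu}\,dt,$$
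so every term has nonnegative Fourier coefficients.

Keep only the term $\prod_{j=1}^n(3+ju)^{-2}$, and restrict its $2n$ integration variables to $[1,2]$. What remains is a mixture of functions $e^{-tu}$ with $n^2\le t\le4n^2$, of total weight at least $e^{-12n}$. By (B2), $\hat g(k)\ge e^{-C_3n}$ for $|k|\le n^{3/2}$. Taking $\eta=c\,e^{-C_3n}$ gives $|\hat f_O(k)|\ge e^{-Cn}$ in this range.

Now apply the predictor to each translate $H(x+y)$, and take the $k$th Fourier coefficient of the error with respect to $y$. This gives
$$|\hat f_O(k)|\;\Big|e^{ik\cdot x}-\sum_iw_i(x)e^{ik\cdot x_i}\Big|\le\varepsilon .$$
Take $n=\lfloor c\log(1/\varepsilon)\rfloor$. Then at least $n^{3m/2}$ plane waves lie uniformly within $1/2$ of the span of $w_1,\dots,w_N$. They are orthonormal for the uniform measure on a sufficiently fine grid, and each has squared projection at least $3/4$ onto that span. Therefore $N\ge\frac34n^{3m/2}$.

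(b) The ground vector lies in the invariant span of $|0\rangle,\dots,|n\rangle$. There, $H$ is the truncation of the Jacobi matrix $\mathsf J(u)$ on $\ell^2(\{0,1,\dots\})$ with diagonal $(0,3+u,3+2u,\dots)$ and off-diagonal $(\eta,-1,-1,\dots)$.

For $u\ge0$, this matrix has an isolated simple ground energy $E(u)\le0$. Its normalized ground vector $\psi$ is real, with $\psi_0\ne0$. Truncations of $\psi$ have energies tending to $E(u)$, so the uniform gap forces the finite-chain ground states to converge to $\psi$.

The eigenvalue equation at $j=0$ reads $E\psi_0=\eta\psi_1$. Thus
$$E=\frac{\eta\,\langle T\rangle}{2(1-\langle\nu_1\rangle)} .$$
Suppose the two-qubit marginal were analytic at $x=0$. Then $E$ would be an even analytic function of $x$, and hence holomorphic in $u=1-\cos x$ on a disc about 0.

Let $\mathsf N|j\rangle=j|j\rangle$. On the punctured disc, the operator
$$(\mathsf J(u)-E(u))\,u^{-1}(\mathsf N+1)^{-1}$$
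is the identity plus a holomorphic compact operator. It is noninvertible for all small $u>0$. By the analytic Fredholm theorem it is noninvertible throughout, so $E(u)$ is also an eigenvalue of $\mathsf J(u)$ for small $u<0$.

For $u<0$, the operator $\mathsf J(u)$ is bounded above and has compact resolvent. Its eigenvalues $E_1(u)>E_2(u)>\cdots$ are continuous in $u$, and they are simple by the three-term recurrence. Hence $E(u)=E_p(u)$ for one fixed $p$ and all small $u<0$.

The min–max principle, applied to the span of $|1\rangle,\dots,|p\rangle$, gives $E_p(u)\ge1+pu$. Letting $u\uparrow0$ yields $E(0)\ge1$, which contradicts $E(0)\le0$. ∎
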